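# When Does the Inner Loop Stop? A Sharp Growth Threshold for Adaptive Bilevel Optimization on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees for AdaRHD, an adaptive method for Riemannian bilevel optimization, assume that its lower-level iterates stay bounded. We ask for which problems this assumption is true. Let the lower-level manifold have curvature at least $-\kappa^2$, let the retraction deviate from the exponential map by at most $c\|u\|^2$, and let the lower-level Hessian grow like $e^{\alpha R}$ at distance $R$ from the solution. We prove that $\alpha(\kappa+2c)<1$ forces bounded iterates, so the $\mathcal O(1/\epsilon)$ iteration complexity holds with no assumption on the trajectory. For every $\kappa>0$ and $c\ge0$, the constant $1$ is optimal. Arbitrarily close to this threshold, we construct a smooth, strongly convex objective on three-dimensional hyperbolic space on which the inner loop escapes to infinity from an open set of initializations. The objective is $(L_0,L_1)$-smooth, and its Hessians have uniformly bounded condition number. For the Euclidean method, no such objective exists at any growth rate.

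## 1 Introduction

Riemannian bilevel optimization [1, 2, 3] models nested learning tasks whose variables are subspaces, covariance matrices or other points of a manifold. It takes the form
$$
\min_{x\in\mathcal M_x}F(x):=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{arg\,min}_{y\in\mathcal M_y}g(x,y),\tag{1}
$$
where $\mathcal M_y$ is a Hadamard manifold and $g(x,\cdot)$ is geodesically strongly convex. The AdaRHD method of Shi, Xiao and Jiang [1] solves (1) without knowing any problem constant. Its inner loop applies AdaGrad-Norm to $h=g(x_t,\cdot)$,
$$
b_{k+1}^2=b_k^2+\|\mathcal Gh(y^k)\|^2,\qquad y^{k+1}=\mathrm{Retr}_{y^k}\Big(-\frac{\mathcal Gh(y^k)}{b_{k+1}}\Big),\tag{2}
$$
until the Riemannian gradient $\mathcal Gh$ is small. The analysis assumes that the distances from $y^k$ to $y^*(x_t)$ are uniformly bounded [1, Assumptions 3.1 and 3.5]. This is a hypothesis about the run, and it leads to our question: *for which strongly convex lower-level problems does the inner loop stop at all?* There are three obstacles to an answer.

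1. Global smoothness is unavailable. On hyperbolic space, and hence on positive definite matrices of size at least two, no function is both globally strongly convex and globally Lipschitz smooth [7, 8].
2. Recursion (2) is not a descent method. While $b_k$ grows toward the local Lipschitz constant, the iterates may move to a region where that constant is larger.
3. Every step makes an acute angle with the direction of the minimizer. A divergent run must gain distance through second-order effects alone, and all its gradients must belong to one finite convex function.

### 1.1 Related works

Table 1 lists the closest results. AdaRHD extends the Euclidean method D-TFBO [4], which builds on [5, 6]. Its boundedness assumption reappears in later work on Riemannian minimax problems [10, Assumption 4].

**Table 1.** Results on AdaGrad-Norm for convex objectives. The exponent $\alpha$ is defined in Definition 3.1.

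| Result | Space | Smoothness | Bounded iterates assumed | Conclusion |
|---|---|---|---|---|
| Besançon and Le [11] | Euclidean | $(L_0,L_1)$ | no | converges |
| Bento et al. [9] | curvature bounded below | global Lipschitz gradient | no | converges |
| Shi, Xiao and Jiang [1] | Hadamard, curvature bounded below | Lipschitz on the working region | yes | converges |
| **Theorem 3.1** | Hadamard, curvature $\ge-\kappa^2$ | $\alpha(\kappa+2c)<1$ | no | converges |
| **Theorem 3.2** | hyperbolic, dimension $\ge3$ | $(L_0,L_1)$, with $\alpha(\kappa+2c)$ arbitrarily near $1$ | no | can diverge |

In Euclidean space, AdaGrad-Norm converges on every convex $(L_0,L_1)$-smooth function with a minimizer, at every learning rate [11, Theorem 7]. The convex counterexamples in that literature use diagonal AdaGrad [11, Theorem 10] or a function defined only on a bounded interval [12]. On manifolds, local smoothness suffices for line searches [14] and, under nonnegative curvature, for a different adaptive rule [13].

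Our positive result combines the hyperbolic-cosine comparison used in [9, 14] with the two-stage argument of [5, 6]. Its flat case uses the classical argument for normalized gradient steps [19]. In the negative result, we fit a convex function to a prescribed trajectory, in the spirit of [12, 16]. We build it from distances to convex sets, which also appear in the hyperbolic lower bounds of [15].

### 1.2 Contributions

1. We prove the guarantees of [1] under the condition $\alpha(\kappa+2c)<1$, with no assumption on the iterates. The condition covers the matrix problem of [1, Section 4.1], whose Hessian grows exponentially.
2. We show that the threshold $1/(\kappa+2c)$ is exact for every $\kappa>0$ and $c\ge0$, already in dimension three. The escaping trajectory attracts nearby runs. In particular, the Euclidean theorem of [11] is false on hyperbolic space, even with the exact exponential map.
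3. We show that the loop can also fail on $2\times2$ positive definite matrices, and that logarithmic damping removes the growth restriction.

## 2 Preliminaries

We write $\mathcal G$ and $\mathcal H$ for the Riemannian gradient and Hessian, $\mathcal G^2_{xy}$ for the cross derivative, $d$ for distance, and $\mathrm{Log}=\mathrm{Exp}^{-1}$. Convexity always means geodesic convexity. A function $h$ is $(L_0,L_1)$-smooth if $\|\mathcal Hh\|\le L_0+L_1\|\mathcal Gh\|$ everywhere. The $m$-dimensional hyperbolic space of curvature $-\kappa^2$ is $\mathbb H^m_\kappa$.

On a Hadamard manifold, $\mathrm{Log}_y$ is $1$-Lipschitz, and the distance to a closed convex set is convex. We also use the following case of Toponogov's hinge comparison.

**Proposition 2.1** ([20]). *Let a Hadamard manifold have curvature at least $-\kappa^2$, with $\kappa>0$. If $\langle u,\mathrm{Log}_yo\rangle\ge0$, then*
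$$\cosh\big(\kappa d(\mathrm{Exp}_yu,o)\big)\le\cosh\big(\kappa d(y,o)\big)\cosh(\kappa\|u\|).$$

## 3 AdaRHD without a boundedness assumption

### 3.1 The algorithm

AdaRHD takes initial points $x_0,y_0,v_0$, constants $a_0,b_0,c_0>0$ and a horizon $T\ge1$. Iteration $t=0,\dots,T-1$ has three parts.

1. Run (2) on $g(x_t,\cdot)$, from the previous lower-level output and with accumulator $b_0$, until $\|\mathcal G_yg\|^2\le1/T$. Denote the iterates by $y_t^0,\dots,y_t^{K_t}$.
2. Solve $\mathcal H_yg[v]=\mathcal G_yf$ at $(x_t,y_t^{K_t})$ to squared residual at most $1/T$, in $N_t$ steps. AdaRHD-GD applies Euclidean AdaGrad-Norm to the associated quadratic, from the parallel transport of the previous output and with accumulator $c_0$. AdaRHD-CG applies conjugate gradients from zero.
3. Set $\widehat{\mathcal G}F_t=\mathcal G_xf-\mathcal G^2_{xy}g[v]$ and $a_{t+1}^2=a_t^2+\|\widehat{\mathcal G}F_t\|^2$, and update $x_{t+1}=\mathrm{Retr}_{x_t}(-\widehat{\mathcal G}F_t/a_{t+1})$.

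### 3.2 Convergence analysis

#### 3.2.1 Definitions and assumptions

**Assumption 3.1.** The manifold $\mathcal M_x$ is complete, and $\mathcal M_y$ is Hadamard with sectional curvature at least $-\kappa^2$, where $\kappa\ge0$. The retraction on $\mathcal M_y$ satisfies
$$d(\mathrm{Retr}_yu,\mathrm{Exp}_yu)\le c\|u\|^2\qquad\text{for }\|u\|\le1.\tag{3}$$
The retraction on $\mathcal M_x$ satisfies the same bound with some constant $c_x$.

The exponential map has $c=0$. The algorithm only retracts vectors of norm at most one. For those vectors, (3) implies the retraction condition of [1, Assumption 3.6] on $\mathcal M_y$.

**Assumption 3.2.** We have $f\in C^2$, $g\in C^3$, $\mathcal H_yg\succeq\mu\,\mathrm{Id}$ with $\mu>0$, and $\inf F>-\infty$. For every $R$, the covariant derivatives of $f$ of orders one and two, and of $g$ of orders two and three, are bounded on
$$\mathcal U_R=\{(x,y):d(y,y^*(x))\le R\}.$$

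The bounds on $\mathcal U_R$ may depend arbitrarily on $R$. They hold automatically when $\mathcal M_x$ is compact.

**Definition 3.1.** Let $\Lambda(R)=\sup_{\mathcal U_R}\|\mathcal H_yg\|$. The *growth exponent* and the *drift constant* are
$$\alpha=\liminf_{R\to\infty}\frac{\log\Lambda(R)}R\in[0,\infty],\qquad\omega=\kappa+2c.$$

#### 3.2.2 Convergence results

**Proposition 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\omega=0$ or $\alpha\omega<1$. For all $D,b_0>0$ there are finite $\bar D,\bar b$, depending only on $(\Lambda,\mu,\kappa,c,D,b_0)$, with the following property. For every $x$, recursion (2) for $g(x,\cdot)$, started within distance $D$ of $y^*(x)$, satisfies*
$$d(y^k,y^*(x))\le\bar D,\qquad b_k\le\bar b\qquad\text{for all }k.$$

The proof shows that the iterates cannot reach distance $R$ until $b_k$ is of order $e^{R/\omega}$. If the Hessian grows more slowly than this, the method becomes a descent method first.

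**Theorem 3.1.** *Under the hypotheses of Proposition 3.1, all inner loops of AdaRHD terminate. There is a constant $C$, independent of $T$, such that*
$$\frac1T\sum_{t=0}^{T-1}\|\mathcal GF(x_t)\|^2\le\frac CT,\qquad d(y_t^k,y^*(x_t))\le C,\qquad K_t\le CT.$$
*Moreover, $N_t\le CT$ for AdaRHD-GD, and $N_t\le C\log(2T)$ for AdaRHD-CG.*

Thus $T=\mathcal O(1/\epsilon)$ iterations give $\min_t\|\mathcal GF(x_t)\|^2\le\epsilon$, with the oracle complexities stated in [1, Corollary 3.1].

### 3.3 Sharpness of the threshold

The next theorem is our main result.

**Theorem 3.2.** *Let $\kappa>0$, $c\ge0$, $m\ge3$, $\alpha_0>1/(\kappa+2c)$ and $\mu,B>0$. There exist an exponent $\beta\in(0,\alpha_0)$, a smooth retraction on $\mathbb H^m_\kappa$ satisfying (3), a function $h\in C^\infty(\mathbb H^m_\kappa)$ with minimizer $o$, a nonempty open set $V$ and a constant $C$ such that the following hold.*

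1. *For every $y$,*
$$\mu e^{\beta d(y,o)}\,\mathrm{Id}\preceq\mathcal Hh(y)\preceq Ce^{\beta d(y,o)}\,\mathrm{Id}.$$
2. *For every $y^0\in V$ and $b_0\in[0,B]$, recursion (2) satisfies*
$$\|\mathcal Gh(y^k)\|>1,\qquad d(y^k,o)\ge k/C-C\qquad\text{for all }k.$$

*When $c=0$, the retraction is the exponential map.*

**Remark 3.1.** Integrating the lower Hessian bound gives $\|\mathcal Gh(y)\|\ge\mu(e^{\beta d(y,o)}-1)/\beta$, so $h$ is $(C,C\beta/\mu)$-smooth. If the step in (2) carries a learning rate $\eta$, dividing all distances by $\eta$ reduces the method to (2). The threshold becomes $\alpha\eta^2(\kappa+2c)=1$. Hence [11, Theorem 7] fails on $\mathbb H^3_\kappa$ for every $\eta>0$. The case $b_0=0$ is the method of [9].

In the construction, the iterates bounce between two walls of a thin convex tube. The walls open almost as fast as convexity permits, and each bounce along the inward normal moves the iterate forward. In time the bounces would become too long. Before that happens, the iterate switches to a narrower pair of walls in a perpendicular direction. This switch uses the third dimension.

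Solving the first lower-level problem exactly does not prevent the failure.

**Corollary 3.1.** *Let $\kappa>0$, $c\ge0$, $\alpha_0>1/(\kappa+2c)$ and $a_0,b_0,c_0>0$. There is an instance of (1) on $S^1\times\mathbb H^3_\kappa$ that satisfies Assumptions 3.1 and 3.2 with $\alpha<\alpha_0$, together with an initialization having $y_0=y^*(x_0)$, such that the second lower-level loop of AdaRHD never stops, for any $T\ge2$.*

If the growth rate is unrestricted, two dimensions suffice.

**Proposition 3.2.** *For every $\kappa>0$ there are a $C^\infty$ strongly convex function on $\mathbb H^2_\kappa$, a point $y^0$ and $b_0>0$ for which (2), with the exponential map, escapes to infinity with all gradient norms greater than one.*

Together with Proposition 3.1 and Theorem 3.2, this settles the question for Hadamard manifolds of constant curvature and dimension at least two. With the exponential map, the loop always stops on smooth strongly convex objectives if and only if the manifold is flat.

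### 3.4 Extension to damped step sizes

Damping an adaptive step size to make the step lengths square-summable is a known device [17, 18]. Here it removes the threshold.

**Proposition 3.3.** *Replace the step size $1/b_{k+1}$ in the lower-level loop by $1/\big(b_{k+1}\log(eb_{k+1}/b_0)\big)$. Then the conclusions of Proposition 3.1 and Theorem 3.1 hold under Assumptions 3.1 and 3.2 alone.*

## 4 Examples

Equip $\mathbb S^n_{++}$ with the affine-invariant metric. Its curvature on an orthonormal pair $S,S'$ at the identity is $-\frac14\|SS'-S'S\|_F^2$. This is at least $-\frac12$ by [21], so we may take $\kappa=1/\sqrt2$.

### 4.1 The matrix similarity problem

In the problem of [2] and [1, Section 4.1], the upper variable $W$ lies on a Stiefel manifold, $f$ is smooth, and
$$g(W,M)=\operatorname{tr}(AM)+\operatorname{tr}(B_WM^{-1}),\qquad A=X^\top X,\quad B_W=WY^\top YW^\top+\lambda I.$$
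Let $X$ have full column rank and $\lambda>0$. Then $aI\preceq A,B_W\preceq a'I$ for some $a,a'>0$. Along the geodesic $M^{1/2}e^{tS}M^{1/2}$ with $\|S\|_F=1$, the second derivative of $g$ at zero is
$$\operatorname{tr}\big(S^2(M^{1/2}AM^{1/2}+M^{-1/2}B_WM^{-1/2})\big)\in\big[\,2a,\ 2a'e^{d(M,I)}\,\big].$$
The Stiefel manifold is compact, so Assumption 3.2 holds and $\alpha\le1<\sqrt2$. Theorem 3.1 therefore applies from every initialization, with the exponential map on $\mathbb S^n_{++}$ or any retraction with $c<(2-\sqrt2)/4$.

### 4.2 Failure on matrix cones

The real symmetric and complex Hermitian positive definite $2\times2$ matrices are isometric to $\mathbb R\times\mathbb H^2_{1/\sqrt2}$ and $\mathbb R\times\mathbb H^3_{1/\sqrt2}$, respectively. Add a quadratic in the flat coordinate, and start that coordinate at its minimizer. Proposition 3.2 then gives a non-terminating run on $\mathbb S^2_{++}$. Theorems 3.1 and 3.2 show that the critical exponent on the Hermitian cone, for the exponential map, is exactly $\sqrt2$.

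## 5 Conclusion

The boundedness assumption in the analysis of AdaRHD holds automatically when the lower-level Hessian grows with exponent below $1/(\kappa+2c)$. For $\kappa>0$, no larger bound on the exponent suffices. Curvature and retraction error enter through one constant, because both move the iterates outward at second order in the step length.

We leave open the borderline case $\alpha\omega=1$, the case $\kappa=0<c$, and the exact thresholds for the hyperbolic plane and for real positive definite matrices. For $c>0$, our sharpness result concerns the worst retraction satisfying (3), and a particular retraction may do better.

## Appendix A. Proofs of Sections 3.2 and 3.4

### A.1 Proof of Proposition 3.1

Fix $x$, and write $h=g(x,\cdot)$, $o=y^*(x)$, $d_k=d(y^k,o)$, $r_k=\|\mathcal Gh(y^k)\|$ and $s_k=r_k/b_{k+1}<1$. Then
$$s_k^2\le-\log(1-s_k^2)=2\log(b_{k+1}/b_k).\tag{4}$$

**Step 1: distance controls the accumulator.** We claim that if $d_j\le R-1-c$ for all $j\le k$, then
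$$b_{k+1}\le\mathcal B(R):=b_0+(1+2cR+R^2)\Lambda(R).\tag{5}$$
For $j\le k$, the exponential step from $y^j$ and the point $y^{j+1}$ lie in the ball of radius $R$ about $o$. On this convex ball, $\|\mathcal Hh\|\le\Lambda(R)$ and $\|\mathcal Gh\|\le R\Lambda(R)$. Put $L=(1+2cR)\Lambda(R)$. Taylor's formula and (3) give
$$h(y^{j+1})\le h(y^j)-r_js_j+\tfrac L2s_j^2.$$

If $b_{k+1}\le L$, then (5) holds. Otherwise, let $i\le k$ be the first index with $b_{i+1}>L$. Then $b_i\le\max\{b_0,L\}$, and
$$b_{k+1}-b_i\le\sum_{j=i}^k\frac{r_j^2}{b_{j+1}}=\sum_{j=i}^kr_js_j\le2\big(h(y^i)-h(o)\big)\le R^2\Lambda(R).$$
This proves (5).

**Step 2: the accumulator controls distance.** Let $\omega>0$. If $\kappa=0$, increase it slightly while keeping $\alpha\omega<1$. The function $\psi(r)=\kappa^{-1}\log\cosh(\kappa r)$ is increasing and $1$-Lipschitz on $[0,\infty)$, and
$$r-\kappa^{-1}\log2\le\psi(r)\le\min\{r,\kappa r^2/2\}.$$
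Convexity gives $\langle-\mathcal Gh(y^k),\mathrm{Log}_{y^k}o\rangle\ge0$. Proposition 2.1 and (3) therefore yield $\psi(d_{k+1})\le\psi(d_k)+\omega s_k^2/2$. With $D'=D+\kappa^{-1}\log2$, inequality (4) gives
$$d_k\le D'+\frac\omega2\sum_{j<k}s_j^2\le D'+\omega\log(b_k/b_0).\tag{6}$$

**Step 3: induction.** Since $\liminf_{R\to\infty}R^{-1}\log\mathcal B(R)=\alpha$ and $\alpha\omega<1$, some $R$ satisfies
$$D'+\omega\log(\mathcal B(R)/b_0)\le R-1-c.$$
In particular, $d_0\le R-1-c$. If $d_j\le R-1-c$ for all $j\le k$, then (5) and (6) give the same bound for $d_{k+1}$. We may therefore take $\bar D=R$ and $\bar b=\mathcal B(R)$.

**The case $\omega=0$.** Now the space and the steps are Euclidean. Suppose $\mu d_k^2\ge\Lambda(1)$, and put $e=\mathcal Gh(y^k)/r_k$. Then
$$h(o+e)\le h(o)+\Lambda(1)/2\le h(y^k),$$
so convexity gives $\langle e,y^k-o\rangle\ge1$. Hence $d_{k+1}^2\le d_k^2-2s_k+s_k^2\le d_k^2$. It follows that $d_k\le\max\{D,1+\sqrt{\Lambda(1)/\mu}\}$ for all $k$, and (5) bounds $b_k$. ∎

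### A.2 Proof of Theorem 3.1

By the implicit function theorem, $\mathrm Dy^*=-(\mathcal H_yg)^{-1}\mathcal G^2_{yx}g$ is bounded. So $y^*$ is $L_y$-Lipschitz for some $L_y$. The field
$$\Phi(x,y)=\mathcal G_xf-\mathcal G^2_{xy}g\,(\mathcal H_yg)^{-1}\mathcal G_yf$$
and its covariant derivative are bounded on each $\mathcal U_R$, and $\mathcal GF(x)=\Phi(x,y^*(x))$. Thus $F$ has bounded gradient and Hessian. By Assumption 3.1, there is $L_F$ such that
$$F(\mathrm{Retr}_xu)\le F(x)+\langle\mathcal GF(x),u\rangle+\tfrac{L_F}2\|u\|^2\qquad(\|u\|\le1).\tag{7}$$

A lower-level loop that stops returns a point within $1/(\mu\sqrt T)$ of $y^*(x_t)$. The next loop then starts within $1/\mu+L_y(1+c_x)$ of $y^*(x_{t+1})$. By induction, Proposition 3.1 applies to every loop with a single $D$ independent of $T$. Each step adds more than $1/T$ to $b_k^2$, so $K_t\le\bar b^2T$.

The linear systems are formed on $\mathcal U_{1/\mu}$. Their spectra lie in $[\mu,\Lambda(1/\mu)]$, and their right-hand sides are uniformly bounded. Their solutions, outputs and warm starts are therefore uniformly bounded. The flat case of Appendix A.1 gives $N_t=\mathcal O(T)$ for AdaRHD-GD. The linear rate of conjugate gradients gives $N_t=\mathcal O(\log(2T))$ for AdaRHD-CG.

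The two stopping rules and the derivative bounds on $\mathcal U_{1/\mu}$ imply $\|\widehat{\mathcal G}F_t-\mathcal GF(x_t)\|^2\le E/T$ for a constant $E$. Then (7) gives
$$F(x_{t+1})\le F(x_t)-\frac{\|\widehat{\mathcal G}F_t\|^2}{2a_{t+1}}+\frac E{2a_0T}+\frac{L_F\|\widehat{\mathcal G}F_t\|^2}{2a_{t+1}^2}.$$
Summing, and using (4) for the sequence $a_t$, we obtain
$$a_T-a_0\le2\big(F(x_0)-\inf F\big)+E/a_0+2L_F\log(a_T/a_0).$$
So $a_T$ is bounded independently of $T$. Finally, $\sum_{t<T}\|\mathcal GF(x_t)\|^2\le2a_T^2+2E$. ∎

### A.3 Proof of Proposition 3.3

We may take $\kappa>0$. The step lengths are now $s_k=r_k/\big(b_{k+1}\log(eb_{k+1}/b_0)\big)$, so
$$\sum_ks_k^2\le\int_{b_0}^\infty\frac{2\,db}{b\log^2(eb/b_0)}=2.$$
The first inequality in (6) gives $d_k\le D'+\omega$. Take $R=D'+\omega+1+c$ in Step 1 of Appendix A.1. The bound $\sum_{j=i}^kr_js_j\le R^2\Lambda(R)$ still holds, and it yields
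$$b_{k+1}\le b_0+L+R^2\Lambda(R)\log(eb_{k+1}/b_0).$$
Hence $b_k$ is bounded, and Appendix A.2 applies unchanged. ∎

## Appendix B. Preliminary results on hyperbolic space

Equip $\mathbb R^{m+1}$ with the form $\langle Y,Y'\rangle_L=-Y_0Y_0'+\sum_{i\ge1}Y_iY_i'$. We realize $\mathbb H^m_\kappa$ as the upper unit hyperboloid, with distances divided by $\kappa$. Its points are
$$Y(t,u)=\frac{[t,u]}{\sqrt{1-|u|^2}},\qquad[t,u]:=(\cosh t,\sinh t,u),\qquad t\in\mathbb R,\quad u\in\mathbb R^{m-1},\quad|u|<1.$$
We call the geodesic $\{u=0\}$ the *axis*, and put $o=Y(0,0)$. Translations of $t$ and orthogonal maps of $u$ are isometries, and $d(Y(t,u),o)\ge|t|/\kappa$. On the convex tube $\{|u|\le r\}$ with $r$ small, distance equals $\kappa^{-1}(1+\mathcal O(r^2))$ times Euclidean distance in $(t,u)$.

Dividing by $Y_0$ gives the Klein ball, in which geodesic convexity is ordinary convexity. The endpoints of the axis on its boundary are represented by $(1,\pm1,0)$.

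Let $p\ne z$, and let $\mathbf n$ be a tangent vector at $p$ pointing toward $z$. For $y\ne p$,
$$\cos\angle(z,p,y)=\frac{\langle\mathbf n,y\rangle_L}{\langle\mathbf n,\mathbf n\rangle_L^{1/2}\sinh(\kappa d(p,y))}.\tag{8}$$
We say that $(p,z)$ **encloses** a set $S$ if $\langle\mathbf n,\cdot\rangle_L>0$ on the closure of $S$ in the closed Klein ball. This holds, for example, if $S$ stays away from $p$ and $\inf_{y\in S}\cos\angle(z,p,y)>0$.

**Lemma B.1.** *Let $w,w^+\in(0,1)$ and $\theta,\delta>0$ satisfy*
$$(1-w^2)\sinh\delta=\theta w\,(w\cosh\delta+w^+).\tag{9}$$
*Then $\mathbf n=(-w,\theta w,-e_1)$ is tangent at $p=Y(0,we_1)$ and points toward $z=Y(\delta,-w^+e_1)$. Moreover,*
$$\langle\mathbf n,[t,u]\rangle_L=w(\cosh t+\theta\sinh t)-u_1.\tag{10}$$

*Proof.* Formula (10) is immediate, and its right side vanishes at $p$. By (9),
$$[\delta,-w^+e_1]=\Big(\cosh\delta+\frac{\sinh\delta}\theta\Big)[0,we_1]+\frac{\sinh\delta}{\theta w}\,\mathbf n,$$
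and both coefficients are positive. ∎

The next lemma lets us prescribe a convex function near one point of a trajectory without affecting the other points.

**Lemma B.2.** *Suppose $(p,z)$ encloses $S$. There is a convex $C^\infty$ function $\phi\ge0$ on $\mathbb H^m_\kappa$, with bounded Hessian, such that:*

1. *$\phi-\frac12d^2(\cdot,z)$ is constant near $p$;*
2. *$\phi$ vanishes within a fixed positive distance of $S$, and on a neighborhood of the closure of $S$ in the closed Klein ball.*

*Proof.* Use Klein coordinates $(\xi_1,\xi')$ with $z=0$ and $p=(r,0)$, where $r>0$. The hyperplane through $p$ orthogonal to the segment $pz$ is $\{\xi_1=r\}$. By compactness, there are $0<r_0<r_1<r$ such that the closure of $S$ lies in $\{\xi_1<r_0\}$.

Choose a smooth, even, convex $\chi:\mathbb R\to\mathbb R$ with $\chi(s)=r_1-\sqrt{r_1^2-s^2}$ near zero and $\chi(1)<r_1-r_0$. To obtain it, multiply the second derivative of this expression by an even cutoff of small support and integrate twice. The set
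$$Q=\{\xi:|\xi|<1,\ \xi_1+\chi(|\xi'|)\le r_1\}$$
is closed and convex in $\mathbb H^m_\kappa$. It has smooth boundary and contains $\{\xi_1\le r_0\}$. Near $(r_1,0)$ it coincides with a geodesic ball about $z$, of radius $R_1$ say.

Let $D=d(\cdot,Q)$. This function is convex and $1$-Lipschitz. It is smooth outside $Q$, because the outward normal geodesics of a smooth convex boundary in a Hadamard manifold neither meet nor have focal points. At each point outside $Q$, it is touched from above by the distance to the nearest point of $Q$. Hence
$$0\preceq\mathcal HD\preceq\kappa\coth(\kappa D)\,\mathrm{Id}.$$
For $y$ near $p$, the segment from $y$ to $z$ meets $\partial Q$ orthogonally near $(r_1,0)$. By convexity of $Q$, it follows that $D(y)=d(y,z)-R_1$.

Put $\nu=D(p)>0$. Choose a smooth $\Psi$ that vanishes on $[0,\nu/2]$, and whose derivative is nondecreasing, equals $s+R_1$ for $s$ near $\nu$, and is eventually constant. Then $\phi=\Psi\circ D$ has all the stated properties. ∎

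## Appendix C. Proofs of Section 3.3

### C.1 Proof of Theorem 3.2

Choose $\theta\in(0,1)$ with $1/(\theta\omega)<\alpha_0$. Then choose $\ell_0$ with
$$e^{(1-\theta)\ell_0}>\frac2{1-\theta}.\tag{11}$$
Let $\sigma>0$ be small, and put $w(t)=\sigma e^{\theta t}$. Constants in $\mathcal O(\cdot)$ and $\asymp$ depend only on $\theta,\ell_0,\kappa,c$. The constants $A,C_1,C_2,\dots$ may also depend on $\sigma$.

**Step 1: the trajectory.** Set $t_0=0$ and $p_k=Y(t_k,(-1)^kw(t_k)e_1)$, where $t_k$ is defined recursively as follows. While $t_k<\ell_0$, apply Lemma B.1 with $w=w(t_k)$ and $w^+=we^{\theta\delta}$, after a translation and possibly a reflection. Equation (9) becomes
$$(1-w^2)\sinh\delta=\theta w^2(\cosh\delta+e^{\theta\delta}).$$
By the intermediate value theorem, it has a solution $\delta_k=2\theta w^2(1+\mathcal O(\sigma^2))$. Define
$$z_k=Y\big(t_k+\delta_k,\,(-1)^{k+1}w(t_k+\delta_k)e_1\big),\qquad s_k=d(p_k,z_k),\qquad t_{k+1}=t_k+\delta_k+\theta\kappa c\,s_k^2.$$
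The distance estimate in the tube gives $s_k=(2w/\kappa)(1+\mathcal O(\sigma^2))$. Hence, for small $\sigma$,
$$t_{k+1}-t_k=\tfrac12\theta\kappa\omega\,s_k^2\,(1+\mathcal O(\sigma^2)),\qquad d(z_k,p_{k+1})\le\tfrac{1+\theta}2\,c\,s_k^2.\tag{12}$$

Let $N-1$ be the first index with $t_{N-1}\ge\ell_0$. Put $\ell=t_{N-1}\in[\ell_0,\ell_0+1]$ and $W=w(\ell)>\sigma$. The last step switches direction:
$$z_{N-1}=p_N=Y(\ell,\sigma e_2),\qquad s_{N-1}=d(p_{N-1},p_N).$$
Let $\Gamma$ be the isometry that adds $\ell$ to $t$ and exchanges $u_1$ with $u_2$. Then $\Gamma p_0=p_N$. For $k\ge0$, extend the sequences by $p_{k+N}=\Gamma p_k$, $z_{k+N}=\Gamma z_k$ and $s_{k+N}=s_k$. All $s_k\asymp\sigma$, and all $p_k$ have $|u|\le W$.

Define the intended accumulators by $\bar b_0=1$ and $\bar b_{k+1}=\bar b_k/\sqrt{1-s_k^2}$. Summing (12) gives
$$\beta:=\frac\kappa\ell\log\bar b_N=\frac\kappa{2\ell}\,(1+\mathcal O(\sigma^2))\sum_{k=0}^{N-1}s_k^2=\frac{1+\mathcal O(\sigma^2)}{\theta\omega}.$$
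Thus $0<\beta<\alpha_0$ for small $\sigma$, and $\bar b_{k+N}=e^{\beta\ell/\kappa}\,\bar b_k$.

Finally, choose a starting point $p_{-1}=Y(-t_*,0)$ with $t_*>0$ and $d(p_{-1},p_0)=1$, and put $z_{-1}=p_0$. As $\sigma\to0$, we have $t_*\to\kappa$.

**Step 2: each step encloses the rest of the trajectory.** Let $S$ be the union of the axis and all points $\Gamma^ip_j$ with $i\in\mathbb Z$ and $0\le j<N$. We call $i$ the *phase* of such a point. The only limit points of $S$ on the boundary sphere are $(1,\pm1,0)$. We claim that
$$(p_k,z_k)\ \text{ encloses }\ S\setminus\{p_k\}\qquad(k\ge0).\tag{13}$$
By $\Gamma$-invariance, it suffices to take $k<N$. Measure $t$ from $t_k$, and reflect so that $p_k$ has $u_1>0$.

For $k\le N-2$, we check that (10) is positive, with $w=w(t_k)\ge\sigma$.

- On the axis and in odd phases, $u_1=0$, and $\cosh t+\theta\sinh t>0$.
- At the other points of phase zero, $t\ne0$ and $|u_1|=we^{\theta t}$. Strict convexity of the exponential gives
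$$\cosh t+\theta\sinh t=\tfrac{1+\theta}2e^t+\tfrac{1-\theta}2e^{-t}>e^{\theta t}.$$
- In the other even phases, $|t|\ge\ell$. By (11),
$$w(\cosh t+\theta\sinh t)\ge\tfrac12\sigma(1-\theta)e^\ell>W\ge|u_1|.$$
- At the endpoints of the axis, $\langle\mathbf n,(1,\pm1,0)\rangle_L=w(1\pm\theta)>0$.

For $k=N-1$, the vector $\mathbf n=(1-W^2)[0,\sigma e_2]-[0,We_1]$ is tangent at $p_k$ and points toward $z_k$. It satisfies
$$\langle\mathbf n,[t,u]\rangle_L=W^2\cosh t-Wu_1+(1-W^2)\sigma u_2.$$
Every point of $S$ has $|u|\le W$ and $u_1u_2=0$. If $u_2=0$, this expression is positive except at $p_k$. If $u_1=0$, it is at least $W^2-\sigma W>0$. At the endpoints, $\langle\mathbf n,(1,\pm1,0)\rangle_L=W^2>0$. This proves (13).

The pair $(p_{-1},z_{-1})$ encloses $S_+=\{o\}\cup\{p_j:j\ge0\}$. Indeed, measuring $t$ from $-t_*$, we may take $\mathbf n=(0,\sinh t_*,\sigma e_1)$. On $S_+$, for small $\sigma$,
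$$\langle\mathbf n,[t,u]\rangle_L\ge\sinh^2t_*-\sigma W>0.$$
The value at $(1,1,0)$ is $\sinh t_*>0$.

**Step 3: the objective.** For $0\le k<N$, let $\phi_k$ be given by Lemma B.2 and (13), and extend by $\phi_{k+N}=\phi_k\circ\Gamma^{-1}$. Let $\phi_{-1}$ be the function for $(p_{-1},z_{-1})$ and $S_+$. For a small $\lambda>0$, fixed in Step 5, put
$$h=\lambda\cosh\big(\beta d(\cdot,o)\big)+\sum_{k\ge-1}\bar b_{k+1}\phi_k.\tag{14}$$

The functions $\phi_0,\dots,\phi_{N-1}$ vanish near $(1,-1,0)$, and hence on $\{t\le-A\}$ for some $A$. So $\phi_{iN+j}$ is supported in $\{t\ge i\ell-A\}$. At distance $R$ from $o$, only $\phi_{-1}$ and the phases with $i\ell\le\kappa R+A$ contribute. The sum in (14) is therefore locally finite, smooth and convex, and its Hessian has norm at most
$$C_1\sum_{0\le i\le(\kappa R+A)/\ell}e^{i\beta\ell/\kappa}\le C_2e^{\beta R}.$$

The function $\cosh(\beta d(\cdot,o))$ is smooth, with Hessian eigenvalues $\beta^2\cosh(\beta R)$ and $\beta\kappa\sinh(\beta R)\coth(\kappa R)$. Both lie between positive multiples of $e^{\beta R}$. This gives property 1, up to a final rescaling of $h$. Every $\phi_k$ is nonnegative and vanishes at $o$, so $o$ minimizes $h$.

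By Lemma B.2 and periodicity, there is a radius independent of $k\ge-1$ such that, within this radius of $p_k$,
$$-\mathcal Gh(y)=\bar b_{k+1}\big(\mathrm{Log}_yz_k+e\big),\qquad\|e\|\le C_3\lambda.\tag{15}$$
The error $e$ comes from the first term of (14). Its bound is uniform because, in phase $i$, we have $d(p_k,o)\le i\ell/\kappa+\mathcal O(1)$ and $\bar b_{k+1}\ge e^{i\beta\ell/\kappa}$. Neither the radius nor $C_3$ depends on $\lambda$.

**Step 4: the retraction.** For $k\ge0$, put $U_k=\mathrm{Log}_{p_k}z_k$. For $r\in[0,1]$, let $I_k^r$ be the hyperbolic translation along the geodesic from $z_k$ to $p_{k+1}$ by the distance $r\,d(z_k,p_{k+1})$. It is the identity if these points coincide, which is always the case when $c=0$. Write $I_k=I_k^1$.

If $c=0$, take $\mathrm{Retr}=\mathrm{Exp}$. If $c>0$, choose smooth cutoffs $\chi_k$ on the tangent bundle, with values in $[0,1]$ and equal to one near $(p_k,U_k)$. Choose them periodically under $\Gamma$, with disjoint supports that avoid the zero section and the fiber over $p_{-1}$. Set
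$$\mathrm{Retr}_yU=I_k^{\chi_k(y,U)}(\mathrm{Exp}_yU)$$
on the support of $\chi_k$, and $\mathrm{Retr}=\mathrm{Exp}$ elsewhere. This is a smooth retraction. By (12), $d(z_k,p_{k+1})<c\|U_k\|^2$, so (3) holds when the supports are small enough.

In both cases, $\mathrm{Retr}=I_k\circ\mathrm{Exp}$ near $(p_k,U_k)$.

**Step 5: the trajectory attracts nearby runs.** For $k\ge0$, describe an iterate $y$ near $p_k$, with current accumulator $b$, by the state $(y,\rho)$, where $\rho=b^2/\bar b_k^2$. By (15), for states near $(p_k,1)$ and small $\lambda$, one step of (2) is
$$\rho'=(1-s_k^2)\rho+\|\mathrm{Log}_yz_k+e\|^2,\qquad y'=I_k\,\mathrm{Exp}_y\Big(\frac{\mathrm{Log}_yz_k+e}{\sqrt{\rho'}}\Big).\tag{16}$$
Let $\mathcal T_k$ be this map with $e=0$. It sends $(p_k,1)$ to $(p_{k+1},1)$. Since $\mathrm{Exp}_y\mathrm{Log}_yz_k=z_k$ for every $y$, its derivative at $(p_k,1)$ is
$$\dot\rho'=(1-s_k^2)\dot\rho-2\langle U_k,\dot y\rangle,\qquad\dot y'=\tfrac12\dot\rho'\,V_{k+1},\qquad V_{k+1}:=\mathrm{Log}_{p_{k+1}}(I_kp_k).$$
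The image of this derivative is spanned by $(V_{k+1}/2,1)$. For $k\ge1$, it maps $(V_k/2,1)$ to $q_k\,(V_{k+1}/2,1)$, where
$$q_k=1-s_k^2-\langle U_k,V_k\rangle.$$

The translation $I_{k-1}$ moves $p_{k-1}$ by $\mathcal O(\sigma^2)$, so $V_k=\mathrm{Log}_{p_k}p_{k-1}+\mathcal O(\sigma^2)$. By (8) and (13), $\langle U_k,\mathrm{Log}_{p_k}p_{k-1}\rangle>0$. Hence
$$-\mathcal O(\sigma^3)\le\langle U_k,V_k\rangle\le\mathcal O(\sigma^2).$$
Since $s_k\asymp\sigma$, we obtain $0<q_k<1$ for small $\sigma$. This is the last condition on $\sigma$, and it involves only the trajectory of Step 1.

The return map $\mathcal T=(\Gamma^{-1}\times\mathrm{id})\circ\mathcal T_{N-1}\circ\dots\circ\mathcal T_0$ fixes $(p_0,1)$. Its derivative there has rank one, with nonzero eigenvalue $q_1\cdots q_N\in(0,1)$. In a chart with a suitable norm, $\mathcal T$ therefore contracts a small ball $\mathcal N$ about $(p_0,1)$ by a factor $q<1$. Choose the radius $r$ of $\mathcal N$ so small that, for small $\lambda$, all $N$ intermediate steps obey (16) and satisfy $\|\mathrm{Log}_yz_k+e\|\ge s_k/2$.

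By (15) and periodicity, the errors $e$ change the outcome of any phase by at most $C_4\lambda$, uniformly over phases. Take $\lambda$ with $C_4\lambda<(1-q)r$. By induction, a run that enters $\mathcal N$ lies in $(\Gamma^i\times\mathrm{id})\mathcal N$ after $i$ further phases.

It remains to enter $\mathcal N$. From $y^0$ near $p_{-1}$, the first step gives
$$\rho'=b_0^2+\|\mathrm{Log}_{y^0}p_0+e\|^2,\qquad y^1=\mathrm{Exp}_{y^0}\Big(\frac{\mathrm{Log}_{y^0}p_0+e}{\sqrt{\rho'}}\Big).$$
Because $d(p_{-1},p_0)=1$, this state equals $(p_0,1)$ when $y^0=p_{-1}$, $b_0=0$ and $e=0$. After decreasing $\lambda$, there are an open set $V\ni p_{-1}$ and $b_*>0$ such that every run with $y^0\in V$ and $b_0\in[0,b_*]$ enters $\mathcal N$.

Along each such run, $d(y^{k+1},p_k)$ is bounded, so $d(y^k,o)$ grows linearly in $k$. The gradient norms are bounded below by a positive constant. Multiplying $h$ and $b_0$ by a common positive factor leaves the iterates unchanged. A sufficiently large factor gives the prescribed $\mu$ and $B$ and makes all gradient norms exceed one. ∎

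### C.2 Proof of Corollary 3.1

Take $h$ and the retraction from Theorem 3.2, with $m=3$ and $B=b_0$. On $S^1=\mathbb R/2\pi\mathbb Z$, use the exponential map, and let $f(x,y)=\sin x$. Put $x_0=0$ and $x_1=-(a_0^2+1)^{-1/2}$. Choose translations $J_x$ along the axis, depending smoothly on $x\in S^1$, with $J_{x_0}p_{-1}=o$ and $J_{x_1}=\mathrm{id}$. Set $g(x,y)=h(J_xy)$. Both assumptions hold, and $\alpha=\beta<\alpha_0$.

Start from $y_0=p_{-1}=y^*(x_0)$ and $v_0=0$. At $t=0$, both inner residuals vanish, so the algorithm moves to $x_1$. The next lower-level loop runs (2) on $h$ from $p_{-1}\in V$. Its squared gradient norm always exceeds $1\ge1/T$. ∎

### C.3 Proof of Proposition 3.2

Use the walls $u_1=\pm w(t)$ with $w(t)=\sigma(2-e^{-t})$, for a fixed small $\sigma$. Constants may now depend on $\sigma$. Put $t_0=1$ and $p_k=Y(t_k,(-1)^kw(t_k)e_1)$. Apply Lemma B.1 with
$$w=w(t_k),\qquad\theta=w'(t_k)/w(t_k)\in(0,\tfrac12),\qquad w^+=w(t_k+\delta).$$
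By the intermediate value theorem, (9) has a solution $\delta_k$ between $\sigma w'(t_k)$ and $8\sigma w'(t_k)$. Set $t_{k+1}=t_k+\delta_k$. Then $\delta_k\asymp e^{-t_k}$, so $e^{t_k}\asymp k+1$ and $\delta_k\asymp1/(k+1)$.

Let $U_k=\mathrm{Log}_{p_k}p_{k+1}$ and $s_k=\|U_k\|$. These lengths lie in a compact subinterval of $(0,1)$. So the sequence defined by $\bar b_0=1$ and $\bar b_{k+1}=\bar b_k/\sqrt{1-s_k^2}$ grows geometrically.

Measure $t$ from $t_k$. At $p_j$ with $j\ne k$, expression (10) is at least
$$w(t_k)\cosh t+w'(t_k)\sinh t-w(t_k+t)=2\sigma(\cosh t-1),$$
and $|t|$ is at least a positive constant times $1/(k+1)$. On $\{t\le-A\}$, with $A$ large and independent of $k$, expression (10) is at least $\frac\sigma2\cosh t-1\ge\frac\sigma4\cosh t$.

Let $S_k$ consist of this half-plane and the points $p_j$ with $j\ne k$. For $y=Y(t,u)$ we have $\sinh(\kappa d(p_k,y))\le4\cosh t/\sqrt{1-|u|^2}$. Thus (8) gives a constant $\gamma>0$ with
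$$\cos\angle(p_{k+1},p_k,y)\ge\frac\gamma{(k+1)^2}\qquad(y\in S_k).$$

Put $\tilde U_k=U_k-\lambda\,\mathrm{Log}_{p_k}o/\bar b_{k+1}$. The correction decays exponentially in $k$, while the angular margin decays polynomially. For small $\lambda>0$, the pair $(p_k,\mathrm{Exp}_{p_k}\tilde U_k)$ therefore encloses $S_k$ for every $k$. Let $\phi_k$ be the corresponding functions from Lemma B.2, and set
$$h=\frac\lambda2d^2(\cdot,o)+\sum_{k\ge0}\bar b_{k+1}\phi_k.$$
Since $t_k\to\infty$, the sum is locally finite. So $h$ is smooth and $\lambda$-strongly convex, and
$$-\mathcal Gh(p_k)=\lambda\,\mathrm{Log}_{p_k}o+\bar b_{k+1}\tilde U_k=\bar b_{k+1}U_k.$$
By induction, recursion (2) started at $(p_0,1)$ has $y^k=p_k$ and $b_k=\bar b_k$. Multiplying $h$ and $b_0$ by a large constant makes every gradient norm exceed one. ∎
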